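# Lossless Watermarking of Equilibrium Play via Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark biases the play of an agent, and an opponent who knows the bias can exploit it. Kim and Sandholm (2026) asked when this cost can be avoided, and pointed to games with a unique equilibrium as the extreme obstacle. We answer the question for every finite two-player zero-sum extensive-form game, for agents that may remember earlier hands. The watermark can be paid for with information that the opponent never saw, so uniqueness need not be an obstacle. We give a) an exact formula for the best detection rate at every exploitability level; b) a single watermark that attains the best lossless rate against every fixed opponent; and c) a polynomial-time test for whether the exploitability can be exactly zero. With a unique equilibrium, the best lossless rate is the smaller of the entropy of the agent's mixing and the entropy of what it keeps secret. All exploitability guarantees hold against a computationally unbounded opponent who knows the key.

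## Introduction

Strong game-playing agents are widely available, and platforms, developers, and researchers need to know when a record of play came from one of them. Kim, Fang, and Sandholm (2026) adapted the green-list watermark of Kirchenbauer et al. (2023) to perfect-information games. Kim and Sandholm (2026) treated imperfect information by perturbing the utilities seen by a regret minimizer, and they bounded the resulting exploitability. Their main open problem is *lossless* watermarking. The difficulty is that a game may have too few equilibria to hold a signature, and perhaps only one.

Distribution-preserving watermarks for language models do not settle this problem. They replace the agent's coin flips with values derived from a key, which preserves its behavior on average over the key. Exploitability, however, is measured against an opponent who knows the deployed strategy, and hence the key. In rock-paper-scissors, such an opponent predicts every keyed move.

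Imperfect information offers a way out. Suppose that a poker agent has finished many hands without showing its cards, and now decides whether to bluff by hashing those cards with the key. The platform saw the cards and can verify the decision. The opponent, even with the key, can only average over the cards that the agent might have held. If there are enough possibilities, this average is the equilibrium bluffing frequency.

In this paper, we show that this idea, combined with keyed selection among strategies, is optimal in every game.

1. **A watermark for arbitrary games** (Theorem 1). Any strategy can let the key make some of its decisions, provided that their surprisal stays below that of its private history. The change in payoff, against all opponents at once, is exponentially small in the margin.
2. **The exact tradeoff** (Theorem 2). We determine the best exponent of the false-positive rate for every game, fixed opponent, and exploitability level. With a unique optimal strategy and vanishing exploitability, it equals
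$$\min\{\text{mixing entropy per hand},\ \text{secret entropy per hand}\}.$$
3. **Exactly zero exploitability** (Theorems 3 and 4). We characterize when a watermarked agent can be an exact equilibrium strategy for every key. If the agent sees everything that the opponent sees, exactness costs nothing in rate.

Memory across hands is our one addition to the agents of Kim and Sandholm, and it is necessary. For the second player in Kuhn poker, for example, every memoryless watermark with exploitability $\epsilon$ needs $\Omega(1/\epsilon)$ hands to be detected. Against an equilibrium opponent specified below, ours needs $O(\log(1/\epsilon))$.

## Notation and Background

This section fixes the model and reviews earlier work. Logarithms are natural unless a value is given in bits.

### Extensive-Form Games (EFGs)

Let $\Gamma$ be a finite two-player zero-sum EFG with perfect recall, played by an *agent* and an *opponent*. One play is a *hand*. A terminal history $z$ has chance probability $\mathrm{ch}(z)>0$ and gives the agent utility $u(z)$. Let $\mathcal X$ and $\mathcal Y$ be the players' sequence-form polytopes (von Stengel 1996), and let $v$ be the value. The exploitability of $x\in\mathcal X$ is
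$$\mathrm{expl}(x)=v-\min_{y\in\mathcal Y}u(x,y),$$
and $x$ is *optimal* if this is zero.

At the end of a hand, the agent holds a signal $s(z)\in\mathcal S$ and the opponent holds a signal $r(z)\in\mathcal R$. A signal records everything that the player saw, including any showdown. We assume only that it determines that player's own last sequence, and we discard signals that no terminal history produces. Write $x[s]$ and $y[r]$ for the realization weights of these sequences, and let
$$M[r,s]=\sum_{z:\ r(z)=r,\ s(z)=s}\mathrm{ch}(z).$$

Under $(x,y)$, the signals $(S,R)$ have law $x[s]M[r,s]y[r]$. Thus $S$ has law $x[s]q_y(s)$, where $q_y(s)=\sum_rM[r,s]y[r]$. The opponent's posterior
$$p_x(s\mid r)=\frac{M[r,s]\,x[s]}{(Mx)(r)},\qquad (Mx)(r)=\sum_sM[r,s]\,x[s],$$
does not depend on $y$. It follows that the conditional entropy $H_{x,y}(S\mid R)$ is linear in $y$.

### Repeated Play

In the $n$-hand game $\Gamma^n$, each player remembers its own signals. For an agent strategy $\mathbf x$, let $\mathbf x[s_{1:t}]$ be the product of the probabilities of its own actions along $s_1,\dots,s_t$. Its *exploitability in hand $t$* is
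$$\epsilon_t(\mathbf x)=v-\min_{\mathbf y}\mathbb E_{\mathbf x,\mathbf y}\,u(z_t),$$
where $\mathbf y$ ranges over all strategies of $\Gamma^n$. The opponent may therefore spend all earlier hands gathering information.

An agent is *memoryless* if it plays the same $x$ in every hand, in which case $\epsilon_t=\mathrm{expl}(x)$. If every $\epsilon_t$ is zero, then $\mathbf x$ is a Nash equilibrium strategy of $\Gamma^n$.

### Watermarking Game-Playing Agents

A *watermark* consists of a random key $K$, a strategy $\mathbf x_K$, and a detector that sees $K$ and the record $z_{1:n}$. We measure it in three ways.

- Its *false-positive rate* is at most $\alpha$ if every fixed record is flagged with probability at most $\alpha$ over $K$. This covers all play that is independent of the key.
- Its *power against $y$* is the probability that $\mathbf x_K$ is flagged when the opponent plays $y$ in every hand.
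- Its *exploitability* is $\max_t\mathbb E_K\,\epsilon_t(\mathbf x_K)$. The opponent's minimum is inside the expectation, so the opponent knows the key.

A rate $\rho$ is *achievable against $y$ at exploitability $\epsilon$* if there are watermarks, one for each large $n$, with false-positive rate at most $e^{-\rho n}$, power $1-o(1)$, and exploitability at most $\epsilon+o(1)$. The *capacity* is the supremum of the achievable rates. We call the case $\epsilon=0$ *lossless*. A watermark is *exactly lossless* if $\epsilon_t(\mathbf x_k)=0$ for every key $k$ and hand $t$.

### Randomness in Repeated Games

Neyman and Okada (2000) and Gossner and Vieille (2002) found the value of a repeated matrix game when a player has limited randomness. Gossner and Tomala (2007) let a team reuse its imperfectly observed actions as secret randomness. Valizadeh and Gohari (2019) treated both models by hashing, and showed that a leaky source is worth its conditional entropy given the leak. These works are the closest to ours, and the idea of turning secret entropy into unpredictable play is theirs.

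### Shortcomings in the Literature

In those models, the leak passes through a fixed, known channel. In an EFG, the opponent controls the leak, for instance by forcing a showdown, and the agent may not know how much has leaked. Those works also do not study detection.

Distribution-preserving watermarks (Aaronson 2022; Kuditipudi et al. 2024; Christ, Gunn, and Zamir 2024; Huang et al. 2026) give guarantees only against parties without the key. The two watermarks for games are memoryless, which limits them as follows.

**Proposition 1.** *Suppose that all optimal strategies induce the same law of $S$ against $y$. There is a constant $\kappa$, depending only on $\Gamma$, such that every memoryless watermark with false-positive rate $\alpha$ and exploitability $\epsilon$ has power at most $\alpha+\kappa n\epsilon$ against $y$.*

All proofs are in Appendix A.

## Watermarking on a Secrecy Budget

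We first describe the watermark for one play of an arbitrary game, and then apply it to $\Gamma^n$.

### Marked Information Sets

Consider a finite EFG with perfect recall, any number of players, and any payoffs. Let $x$ be a behavioral strategy of the agent. Let $r(z)\in\mathcal R$ determine the last sequence of every other player. The posterior $p(z\mid r)$ is proportional to $\mathrm{ch}(z)$ times the agent's realization weight of $z$, whatever the others play.

Fix a set of the agent's information sets (infosets), which we call *marked*. The key assigns an action $k(I)\sim x(\cdot\mid I)$ to each marked $I$. The strategy $x_k$ plays $k(I)$ at marked infosets and follows $x$ elsewhere.

The *level* of a marked $I$ is the number of marked infosets on the agent's path to $I$, including $I$. Let $D\ge1$ be an upper bound on the levels. We call the key *$m$-wise independent* if different levels are mutually independent and any $m$ actions within a level are independent.

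For an agent sequence $\sigma$, define the amount *spent* as
$$\ell(\sigma)=\sum_{\text{marked }(I,a)\text{ on }\sigma}\log\frac1{x(a\mid I)}.$$
Let $p(\sigma\mid r)$ be the posterior probability that play passes through $\sigma$. A terminal history $z$ in the support of $x$ is *covered with margin $b$* if every marked $\sigma=(I,a)$ on its path satisfies
$$\ell(\sigma)+b\le\log\frac1{p(\sigma\mid r(z))}.$$
Let $\tau=\max_y\Pr_{x,y}[z\text{ is not covered}]$, where $y$ ranges over the other players' strategy profiles. This quantity involves only the unwatermarked strategy.

**Theorem 1.** *Let $g_1,\dots,g_J$ map terminal histories to $[0,1]$, and let $\delta\in(0,1)$. Suppose that the key is $m$-wise independent for an even $m\ge\max\{4,\log(8D|\mathcal R|(J+1)/\delta)\}$. With probability at least $1-\delta$ over the key, for all $y$ and all $j$,*
$$\left|\mathbb E_{x_k,y}\,g_j-\mathbb E_{x,y}\,g_j\right|\le\tau+10D\sqrt{m\,e^{-b}}.$$

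*Remark 1.* Taking the $g_j$ to be the players' payoffs shows that approximate Nash equilibria are preserved, also in multiplayer games. The number of opponent signals enters only through its logarithm. The theorem can be viewed as a form of soft covering (Cuff 2016) and approximate purification (Aumann et al. 1983) for game trees.

### Detecting the Watermark

Define the *evidence* in $z$ as
$$\Lambda_k(z)=\prod_{\text{marked }(I,a)\text{ on }z}\frac{\mathbf 1\{k(I)=a\}}{x(a\mid I)},$$
and set it to zero outside the support of $x$. Its mean over the key is at most one for every fixed $z$. By Markov's inequality, flagging when $\Lambda_k\ge1/\alpha$ has false-positive rate at most $\alpha$. The watermarked agent always agrees with the key, so its log-evidence is exactly the amount spent.

### Certifying Secrets

To decide what to mark, the agent needs a lower bound on the opponent's uncertainty that it can compute from its own signals. Returning to $\Gamma$, call $f:\mathcal S\to\mathbb R$ a *certificate* for $x$ if
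$$\mathbb E_{x,y'}f(S)\le H_{x,y'}(S\mid R)\qquad\text{for all }y'\in\mathcal Y.$$
Certificates play the role of the min-tradeoff functions of Dupuis, Fawzi, and Renner (2020). We also define
$$\mathrm{Mix}_y(x)=\mathbb E_{x,y}\log\frac1{x[S]},\qquad \mathrm{Sec}_y(x)=\min_{y'\in\mathcal Y:\ q_{y'}=q_y}H_{x,y'}(S\mid R).$$
The first is the expected total entropy of the agent's decisions in a hand. The second is the entropy that stays secret from the best-informed opponent whom the agent could never tell apart from $y$.

**Proposition 2.** *The maximum of $\mathbb E_{x,y}f(S)$ over certificates $f$ for $x$ equals the value of the linear program*
$$\mathrm{Sec}^\circ_y(x)=\min\{H_{x,y'}(S\mid R):\ y'\in\mathcal Y,\ x[s]q_{y'}(s)=x[s]q_y(s)\text{ for all }s\}.$$
*If $x$ is fully mixed, then $\mathrm{Sec}^\circ_y(x)=\mathrm{Sec}_y(x)$.*

A *plan* $P$ is a finitely supported distribution $\pi$ on $\mathcal X$, together with a certificate $f_x$ for each $x$ in its support. Let $\bar x$ be the mean of $\pi$. Let $L$ be the largest finite value of $\log(1/x[s])$ over this support.

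> **Algorithm 1: Watermarking on a secrecy budget**
>
> **Input:** A plan $P$ and a margin $b>0$.
>
> **Key:** Independent $X_1,\dots,X_n\sim\pi$, and an action $k(s_{1:t-1},I)\sim X_t(\cdot\mid I)$ for each infoset $(s_{1:t-1},I)$ of the agent in $\Gamma^n$.
>
> Set $F\gets0$ and $\ell\gets0$. For $t=1,\dots,n$:
>
> 1. If $\ell+L+2b\le F$, mark hand $t$ and play the key's actions throughout it. Otherwise, play $X_t$ with private coins.
> 2. Observe $s_t$. If the hand was marked, add $\log(1/X_t[s_t])$ to $\ell$.
> 3. Add $f_{X_t}(s_t)$ to $F$.

The detector replays these counters from the agent's signals and computes
$$\mathcal E=\Lambda_k(z_{1:n})\prod_{t=1}^n\frac{X_t[s_t]}{\bar x[s_t]},$$
with $\mathcal E=0$ if some $X_t[s_t]=0$. Averaging first over $k$ and then over $X_{1:n}$ gives $\mathbb E\,\mathcal E\le1$ for every fixed record. The detector flags when $\mathcal E\ge1/\alpha$.

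### Analysis

Let $X\sim\pi$, and let $S$ be the agent's signal when $X$ plays $y$. The *rate of the plan* is
$$\rho(P,q_y)=\mathbb E\log\frac{X[S]}{\bar x[S]}+\min\Big\{\mathbb E\log\frac1{X[S]},\ \mathbb E f_X(S)\Big\}.$$
Each expectation is linear in $q_y$, so $\rho(P,\cdot)$ extends continuously to all of $\mathbb R^{\mathcal S}$.

**Proposition 3.** *Fix a plan $P$ and $\eta>0$, and run Algorithm 1 with $b=\eta n$. There is $c>0$ such that the following hold for all large $n$.*

*(a) Given any $X_{1:n}$, with probability at least $1-e^{-n}$ over $k$, we have $\epsilon_t(\mathbf x_K)\le\mathrm{expl}(X_t)+e^{-cn}$ for all $t$.*

*(b) Against every $y$, we have $\log\mathcal E\ge n(\rho(P,q_y)-3\eta)$ with probability at least $1-e^{-cn}$.*

*Remark 2.* The proof needs only an $O(n)$-wise independent key. Up to the rounding of probabilities, one random polynomial per level provides it. Given the plan, the key size and the running times of the agent and detector are therefore polynomial. No cryptographic assumption is needed.

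Our main theorem states that no watermark does better than the best plan. We write $a^+=\max\{a,0\}$.

**Theorem 2.** *For every $\Gamma$, $y\in\mathcal Y$, and $\epsilon\ge0$, the capacity is*
$$C_y(\epsilon)=\max_{\pi:\ \mathbb E\,\mathrm{expl}(X)\le\epsilon}\Big\{\mathrm{Mix}_y(\mathbb EX)-\big(\mathbb E[\mathrm{Mix}_y(X)-\mathrm{Sec}_y(X)]\big)^+\Big\},$$
*where $\pi$ ranges over distributions on $\mathcal X$ and $X\sim\pi$. Moreover, one sequence of watermarked agents and evidence statistics, which does not depend on $y$, has vanishing exploitability and achieves every rate below $C_y(0)$ against every $y$.*

*Remark 3.* The objective equals
$$I(X;S)+\min\{\mathbb E\,\mathrm{Mix}_y(X),\ \mathbb E\,\mathrm{Sec}_y(X)\}.$$
The first term is the evidence from selecting among strategies, which is the route that Kim and Sandholm proposed. The second is the evidence bought with secrets. The converse shows that these two sources account for the whole capacity.

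**Corollary 1.** *Suppose that the agent has a unique optimal strategy $x^*$. Then*
$$C_y(0)=\min\{\mathrm{Mix}_y(x^*),\ \mathrm{Sec}_y(x^*)\}.$$
*Furthermore, Algorithm 1 attains exploitability $e^{-\Omega(n)}$ and power $1-e^{-\Omega(n)}$ in both of the following cases:*

*(a) against $y$, at any rate below $\min\{\mathrm{Mix}_y(x^*),\mathrm{Sec}^\circ_y(x^*)\}$;*

*(b) against every opponent, including adaptive ones who know the key, at any rate below $\min_yC_y(0)$.*

*Remark 4.* When these rates are positive, $O(\log(1/\alpha)+\log(1/\epsilon))$ hands suffice. Proposition 1 requires $\Omega(1/\epsilon)$ hands for every memoryless watermark. The threshold in (b) is optimal by Theorem 2.

## Exactly Lossless Watermarking

We now ask for zero exploitability in every hand and for every key. Let $x^*$ be an optimal strategy with maximal support. Define
$$\mathcal S^*=\{s:x^*[s]>0\},\qquad\mathcal S_y=\{s\in\mathcal S^*:q_y(s)>0\},$$
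and let $M^*$ consist of the columns of $M$ indexed by $\mathcal S^*$.

**Theorem 3.** *Consider the following conditions.*

*(i) Two optimal strategies induce different laws of $S$ against $y$.*

*(ii) $\mathrm{Mix}_y(x^*)>0$, and some vector in $\ker M^*$ has a nonzero coordinate in $\mathcal S_y$.*

*If either holds, then exactly lossless watermarks achieve a positive rate against $y$, with an agent that remembers only the hand number and the previous hand. If neither holds, then for every $n$, every exactly lossless watermark has power at most its false-positive rate against $y$.*

*Remark 5.* Both conditions can be checked in polynomial time. Maximizing and minimizing each coordinate over the optimal set decides (i) and yields $x^*$. Gaussian elimination then decides (ii). In particular, if $x^*$ randomizes and $|\mathcal S^*|>|\mathcal R|$, then (ii) holds against every fully mixed opponent.

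**Theorem 4.** *Suppose that $r(z)$ is a function of $s(z)$. Then exactly lossless watermarks achieve every rate below $C_y(0)$. If the optimal strategy is unique, the construction does not depend on $y$.*

## Examples

Table 1 shows three games in which the agent's optimal strategy is unique. In the card games, cards are revealed only at a showdown. Below, $h$ is the binary entropy in bits.

| Game | Mix | Sec | $C_y(0)$ | Exactly lossless? |
|---|---|---|---|---|
| Rock-paper-scissors, moves revealed | 1.585 | 0 | 0 | No |
| Bluffing game | 0.500 | 0.344 | 0.344 | Yes, up to capacity |
| Kuhn poker, second player | 0.306 | 0.120 | 0.120 | No |

*Table 1: Rates in bits per hand against an equilibrium opponent.*

**Bluffing game.** Both players ante 1, and the agent privately draws a winning or losing card with equal probability. It may check to a showdown or bet 2, after which the opponent calls or folds. The agent's unique optimal strategy bets every winner and half of the losers, so $\mathrm{Mix}=1/2$. The equilibrium opponent folds half of the time, so $\mathrm{Sec}=\frac38h(\frac13)$. Theorem 4 applies.

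**Kuhn poker.** The second player's optimal strategy is unique (Kuhn 1950). It bluffs a jack and calls with a queen, each with probability $1/3$. Let $y$ be the equilibrium strategy that never opens with a bet. Then $\mathrm{Mix}=\frac13h(\frac13)$. A secret remains only when the opponent folds a queen, and the showdown frequencies identify $y$. Hence $\mathrm{Sec}^\circ=\mathrm{Sec}=\frac4{27}h(\frac14)$.

For each betting sequence that ends in a fold, the agent has two possible cards, and an opponent holding either one infers the other. Thus $\ker M^*=\{0\}$. In this game, exponentially small exploitability is attainable at every rate below capacity, while zero exploitability permits no detection at all.

## Discussion

### Attacking the Watermark

A user who restarts the agent before every hand makes it memoryless without raising its exploitability. Under the hypothesis of Proposition 1, detection then takes $\Omega(1/\epsilon)$ hands. This attack works against every watermark, so it cannot be fixed by a better construction. Lossless watermarks in such games suit agents that are run on the true history of play, such as hosted agents and unmodified bots.

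Publishing the key does not make the agent exploitable, although it lets others imitate the watermark. The agent's private signals can be published once the $n$ hands are over, after which anyone can run the detector.

### Limitations

Our constructions bound the loss in every hand, and hence also the total loss. Our converses use the per-hand requirement. An agent that protects only its total payoff could also stake its gains from the opponent's mistakes (Ganzfried and Sandholm 2015), which we do not analyze. We also do not claim that the best $\pi$ can be found efficiently in general. For lossless watermarking with a unique optimal strategy, no such search is needed.

## Conclusions and Future Research

We determined the tradeoff between exploitability and detection rate in every two-player zero-sum EFG, and we characterized when the exploitability can be exactly zero. Lossless evidence comes from the choice among equilibria and from private information, and the second source can be available even when the equilibrium is unique. The best exactly lossless rate remains open when the opponent has private information of its own. So does the capacity for a detector that sees only part of the agent's signals.

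## Appendix A: Omitted Proofs

### A.1 Tools

Besides the Azuma–Hoeffding inequality, we use two published results.

**Limited independence** (Bellare and Rompel 1994, Lemma 2.3). Let $m\ge4$ be even, and let $Y$ be a sum of $m$-wise independent variables in $[0,1]$, with $\mathbb EY=\mu$. For $A>0$,
$$\Pr[|Y-\mu|\ge A]\le8\big((m\mu+m^2)/A^2\big)^{m/2}.$$

**Hoffman's bound** (Hoffman 1952). For every matrix $B$ there is $\kappa_B$ with the following property. Whenever $\{w:Bw\le a\}$ is nonempty, every point $w_0$ lies within distance $\kappa_B\|(Bw_0-a)^+\|$ of it.

We also need the agent's strategy as the opponent sees it. Fix $\mathbf x$, and let $\xi(s_{1:t-1})\in\mathcal X$ be its strategy in hand $t$. Define
$$w(r_{1:t})=\sum_{s_{1:t}}\mathbf x[s_{1:t}]\prod_{j\le t}M[r_j,s_j].$$
When $w(r_{1:t-1})>0$, define $\hat X_t=\hat X_t(r_{1:t-1})\in\mathcal X$ by
$$w(r_{1:t-1})\,\hat X_t=\sum_{s_{1:t-1}}\mathbf x[s_{1:t-1}]\,\xi(s_{1:t-1})\prod_{j<t}M[r_j,s_j].\tag{1}$$
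It follows that $w(r_{1:t})=w(r_{1:t-1})\,(M\hat X_t)(r_t)$.

**Lemma 1.** *Let the opponent play $y_t=y_t(r_{1:t-1})$ in hand $t$. Given $r_{1:t-1}$, that hand is distributed as a play of $(\hat X_t,y_t)$. Moreover, $\mathbb E\,\mathrm{expl}(\hat X_t)\le\epsilon_t(\mathbf x)$.*

*Proof.* The signals of the first $t$ hands have law
$$\mathbf x[s_{1:t}]\prod_{j\le t}M[r_j,s_j]\,y_j[r_j].\tag{2}$$
The factors $y_j[r_j]$ depend only on the opponent's signals. Hence $\hat X_t$ is the posterior mean of $\xi(S_{1:t-1})$. The first claim follows because the law of a hand is linear in the agent's strategy. For the second, let the opponent follow $y_1,\dots,y_{t-1}$ and then best respond to $\hat X_t$. ∎

### A.2 Proof of Proposition 1

The optimal set is cut out of $\mathcal X$ by the inequalities $u(x,y')\ge v$ for pure $y'$. By Hoffman's bound, every $x\in\mathcal X$ is within $O(\mathrm{expl}(x))$ of an optimal strategy.

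All optimal strategies agree on $x[s]$ whenever $q_y(s)>0$, so they induce one law $P^*$ on terminal histories against $y$. A hand played by $x$ is therefore within total variation distance $\kappa\,\mathrm{expl}(x)$ of $P^*$. Thus the joint law of the key and the record is within $\kappa n\epsilon$ of a law under which they are independent. Under that law, the detector flags with probability at most $\alpha$. ∎

### A.3 Proof of Theorem 1

Let $\theta=5\sqrt{me^{-b}}$. We may assume that $D\theta\le1$, since otherwise the claim is trivial. In particular, $m\le e^b$.

Let $\Lambda^{(d)}$ be the product of the factors of $\Lambda_k$ at levels up to $d$. For $g\in\{1,g_1,\dots,g_J\}$ and each $r$ that is possible under $x$, define
$$W_d(r,g)=\sum_{z\text{ covered}}p(z\mid r)\,g(z)\,\Lambda^{(d)}(z).$$
Then $W_0\le1$, and $W_d$ has mean $W_{d-1}$ given the levels below $d$.

Condition on those levels. Terminal histories with fewer than $d$ marked decisions contribute a constant to $W_d$. Every other terminal history passes through exactly one marked infoset $I$ of level $d$. By perfect recall, $\Lambda^{(d-1)}$ has a common value $\Lambda^{(d-1)}(I)$ on the histories through $I$. These histories contribute
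$$Y_I=\frac{\Lambda^{(d-1)}(I)}{x(k(I)\mid I)}\sum_{\substack{z\text{ covered,}\\ \text{through }(I,k(I))}}p(z\mid r)\,g(z).$$
If $Y_I>0$, then some covered $z$ with $r(z)=r$ passes through $\sigma=(I,k(I))$. Hence
$$Y_I\le e^{\ell(\sigma)}p(\sigma\mid r)\le e^{-b}.$$

The variables $e^bY_I$ are thus $m$-wise independent and lie in $[0,1]$. If $W_{d-1}\le2$, their sum has mean at most $2e^b$, and so
$$\Pr[|W_d-W_{d-1}|\ge\theta]\le8\left(\frac{2me^b+m^2}{\theta^2e^{2b}}\right)^{m/2}\le8\left(\frac3{25}\right)^{m/2}\le8e^{-m}.$$
Up to the first level at which such a deviation occurs, we have $W_{d-1}\le1+D\theta\le2$. A union bound over $d$, $r$, and $g$ shows that, with probability at least $1-\delta$,
$$|W_D(r,g)-W_0(r,g)|\le D\theta\qquad\text{for all }r\text{ and }g.$$

This event does not involve $y$. For every $y$, we have $\Pr_{x_k,y}[z]=\Pr_{x,y}[r(z)]\,p(z\mid r(z))\,\Lambda_k(z)$. Averaging over $r$ shows that the covered parts of $\mathbb E_{x_k,y}\,g$ and $\mathbb E_{x,y}\,g$ differ by at most $D\theta$.

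The case $g=1$ gives $\Pr_{x_k,y}[z\text{ is not covered}]\le\tau+D\theta$. Both uncovered parts therefore lie in $[0,\tau+D\theta]$. The total difference is at most $\tau+2D\theta$. ∎

### A.4 Proof of Proposition 2

If $f$ is a certificate and $y'$ is feasible, then $\mathbb E_{x,y}f=\mathbb E_{x,y'}f\le H_{x,y'}(S\mid R)$. Conversely, linear programming duality gives multipliers $\lambda\in\mathbb R^{\mathcal S}$ for the equality constraints such that
$$\mathrm{Sec}^\circ_y(x)=\mathbb E_{x,y}\lambda(S)+\min_{y'\in\mathcal Y}\{H_{x,y'}(S\mid R)-\mathbb E_{x,y'}\lambda(S)\}.$$
Adding the last minimum to every coordinate of $\lambda$ yields a certificate with mean $\mathrm{Sec}^\circ_y(x)$. If $x$ is fully mixed, the constraints read $q_{y'}=q_y$. ∎

### A.5 Proof of Proposition 3

Let $F_t$ and $\ell_t$ be the counters after hand $t$.

**(a)** Fix $X_{1:n}$. We apply Theorem 1 to $\Gamma^n$, with the base strategy that plays $X_t$ in hand $t$ and with the signal $r_{1:n}$. Whether hand $t$ is marked depends on $s_{1:t-1}$ and not on $k$, as the theorem requires.

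Under the base strategy, the posterior is a product over hands. Put $\iota_j=-\log p_{X_j}(s_j\mid r_j)$. A marked sequence $\sigma$ in hand $t$ determines $s_{1:t-1}$. Together with the marking rule, this gives
$$\log\frac1{p(\sigma\mid r_{1:n})}\ge\sum_{j<t}\iota_j,\qquad\ell(\sigma)\le\ell_{t-1}+L\le F_{t-1}-2b.$$
A record is therefore covered unless $\sum_{j<t}(f_{X_j}(s_j)-\iota_j)>b$ for some $t$.

Let the base strategy play any $\mathbf y$. Given the entire past, hand $j$ is a play of $(X_j,y')$ for some $y'\in\mathcal Y$. By the definition of a certificate, $f_{X_j}(s_j)-\iota_j$ has nonpositive conditional mean. It is also bounded by a constant that depends only on the plan and the game. The Azuma–Hoeffding inequality gives $\tau\le e^{-\Omega(n)}$.

Let $g_t$ be $u(z_t)$ rescaled to $[0,1]$, and let $\delta=e^{-n}$. Then $D=O(n)$, and $m=O(n)$ suffices. Since $b=\eta n$, the bound of Theorem 1 is $e^{-\Omega(n)}$. The base strategy earns at least $v-\mathrm{expl}(X_t)$ in hand $t$ against every opponent, which proves (a).

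**(b)** The evidence $\Lambda_k$ has mean one on the support of the base strategy. Averaged over the key, the pairs $(X_t,S_t)$ are therefore independent with law $\pi(x)x[s]q_y(s)$.

Put $h_t=\log(1/X_t[S_t])$, and let $\bar h$ and $\bar f$ be the means of $h_t$ and $f_{X_t}(S_t)$. Consider the sums of $h_t$, of $f_{X_t}(S_t)$, and of $\log(X_t[S_t]/\bar x[S_t])$ over all intervals of hands. Except with probability $e^{-\Omega(n)}$, uniformly in $y$, each is within $\eta n/4$ of its mean.

The first hand is unmarked. Let $T$ be the last unmarked hand. Then
$$\ell_n=\ell_{T-1}+\sum_{t>T}h_t>F_{T-1}-L-2b+\sum_{t>T}h_t.\tag{3}$$
The right side is at least $(n-1)\min\{\bar f,\bar h\}-L-\frac52\eta n$. Finally,
$$\log\mathcal E=\ell_n+\sum_t\log\frac{X_t[S_t]}{\bar x[S_t]}\ge n\rho(P,q_y)-\tfrac{11}4\eta n-O(1).\qquad∎$$

### A.6 Proof of Theorem 2

Write $G(x)=\mathrm{Mix}_y(x)-\mathrm{Sec}_y(x)$, which is continuous in $x$. As $\pi$ varies, the triples $(\mathbb EX,\mathbb E\,\mathrm{expl}(X),\mathbb EG(X))$ form the convex hull of a compact set. The objective is continuous in this triple. Hence a finitely supported $\pi$ attains the maximum, and $C_y$ is nondecreasing and right-continuous.

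**Converse.** Take a watermark with exploitability $\epsilon'$, false-positive rate $\alpha$, and power $1-\beta$ against $y$. For each key, define $\hat X_t$ by (1).

Consider the opponent who, in hand $t$, plays a minimizer $y_t$ in the definition of $\mathrm{Sec}_y(\hat X_t)$. To make the choice measurable, take the first minimizing vertex of $\{y'\in\mathcal Y:q_{y'}=q_y\}$. Since $q_{y_t}=q_y$ always, summing (2) over $r_n,r_{n-1},\dots,r_1$ in that order gives $\mathbf x_K[s_{1:n}]\prod_tq_y(s_t)$. Thus $(K,S_{1:n})$ has the same law against this opponent as against $y$.

Let $\pi$ be the law of $\hat X_t$ against this opponent for a uniformly random $t$, and let $\bar x$ be its mean. By Lemma 1, $\mathbb E_\pi\mathrm{expl}(X)\le\epsilon'$, and the average law of the $S_t$ is $\bar x[s]q_y(s)$.

We compare two laws of the key and the record. In the first, $\mathbf x_K$ plays $y$. In the second, $\bar x$ plays $y$ in every hand, independently of the key. The factors due to chance and the opponent cancel, so the relative entropy is
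$$\mathrm{KL}=\mathbb E\log\frac{\mathbf x_K[S_{1:n}]}{\prod_t\bar x[S_t]}=n\,\mathrm{Mix}_y(\bar x)+\mathbb E\log\mathbf x_K[S_{1:n}].\tag{4}$$

The last term is at most zero. For a second bound, we evaluate it against the opponent constructed above. Posterior probabilities are at most one, so
$$1\ge\Pr[s_{1:n}\mid K,r_{1:n}]=\mathbf x_K[s_{1:n}]\prod_t\frac{M[r_t,s_t]}{(M\hat X_t)(r_t)}=\mathbf x_K[s_{1:n}]\prod_t\frac{p_{\hat X_t}(s_t\mid r_t)}{\hat X_t[s_t]}.$$
Take logarithms and expectations. By Lemma 1 and the choice of $y_t$,
$$\mathbb E\log\mathbf x_K[S_{1:n}]\le\sum_t\mathbb E[\mathrm{Sec}_y(\hat X_t)-\mathrm{Mix}_y(\hat X_t)]=-n\,\mathbb E_\pi G(X).$$

Substituting both bounds into (4) gives $\mathrm{KL}\le nC_y(\epsilon')$. Data processing through the detector gives $\mathrm{KL}\ge(1-\beta)\log(1/\alpha)-\log2$. Hence
$$(1-\beta)\log(1/\alpha)\le nC_y(\epsilon')+\log2.$$
By right-continuity, no rate above $C_y(\epsilon)$ is achievable.

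**Achievability.** Fix $\eta>0$ and a finitely supported maximizer $\pi$. Mix each strategy in its support with a small multiple of a fully mixed strategy, so that each exploitability and the objective change by at most $\eta$. Attach the optimal certificates of Proposition 2. The resulting plan $P_y$ satisfies $\rho(P_y,q_y)\ge C_y(\epsilon)-\eta$.

By Proposition 3, Algorithm 1 has exploitability at most $\epsilon+\eta+o(1)$. Its log-evidence is at least $n(C_y(\epsilon)-4\eta)$ with probability $1-o(1)$. Letting $\eta$ decrease to zero slowly with $n$ achieves every rate below $C_y(\epsilon)$.

**One watermark for all opponents.** Let $\epsilon=0$. We first show that $C_y(0)$ is continuous in $y$. By Hoffman's bound, every $y'\in\mathcal Y$ with $q_{y'}=q_{y_0}$ is within $O(\|y-y_0\|)$ of some $y''\in\mathcal Y$ with $q_{y''}=q_y$. The linear function $y'\mapsto H_{x,y'}(S\mid R)$ has coefficients bounded uniformly in $x$. Hence $\mathrm{Sec}_y(x)$ is Lipschitz in $y$, uniformly in $x$. The same holds for $\mathrm{Mix}_y(x)$, and so for $C_y(0)$.

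By compactness of $\mathcal Y$, there is a finite list of the plans $P_{y_0}$ such that, for every $y$, some listed plan has rate at least $C_y(0)-2\eta$. Every strategy in these plans has exploitability at most $\eta$.

For the first $n_0=\lceil n^{2/3}\rceil$ hands, the agent plays a fully mixed $x^\circ$ with $\mathrm{expl}(x^\circ)\le\eta$. It sets $\hat q(s)$ to the frequency of $s$ divided by $x^\circ[s]$. It then runs Algorithm 1 with the listed plan that maximizes $\rho(P,\hat q)$. Each plan has its own independent key.

A fixed record determines the chosen plan, so the evidence still has mean at most one. Given the first $n_0$ hands, the rest of the play is an instance of $\Gamma^{n-n_0}$ against some opponent strategy. Proposition 3(a) and a union bound over the list give exploitability at most $\eta+o(1)$.

Finally, $\hat q\to q_y$ in probability, uniformly in $y$. By Proposition 3(b), the log-evidence is at least $n(C_y(0)-6\eta)$ with probability $1-o(1)$, uniformly in $y$. Letting $\eta$ decrease slowly completes the proof. ∎

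### A.7 Proof of Corollary 1

At $\epsilon=0$, the only feasible $\pi$ is the point mass at $x^*$, which gives the formula. Part (a) follows from Propositions 2 and 3.

For (b), use the constant certificate $f_0=\min_yH_{x^*,y}(S\mid R)$, and let $h_0=\min_y\mathrm{Mix}_y(x^*)$. Then $\min\{f_0,h_0\}=\min_yC_y(0)$. Given a smaller rate $\rho$, choose $\eta$ with $\rho+3\eta<\min\{f_0,h_0\}$.

When the base strategy plays any $\mathbf y$, each $h_t$ has conditional mean at least $h_0$. By (3) and the Azuma–Hoeffding inequality, $\ell_n\ge\rho n$ except with probability $e^{-\Omega(n)}$, uniformly in $\mathbf y$.

Add the function $\mathbf 1\{\ell_n\ge\rho n\}$ to those used in the proof of Proposition 3(a). For all but an $e^{-n}$ fraction of keys, Theorem 1 transfers this bound to the watermarked agent against all $\mathbf y$ at once. It therefore also holds when $\mathbf y$ is chosen from the key. Since $\mathcal E=e^{\ell_n}$, the claim follows. ∎

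### A.8 Proof of Theorem 3

**If (i) holds.** Let the key choose $X_t$ uniformly from the two strategies, independently in each hand. This watermark is exactly lossless. The evidence $\prod_tX_t[s_t]/\bar x[s_t]$ has mean at most one on every fixed record. Against $y$, its logarithm grows at the rate $I(X;S)>0$.

**If (ii) holds.** We use a kernel vector as in work on perfect privacy (Calmon, Makhdoumi, and Médard 2015). Write it as $(x^*[s]\varphi(s))_{s\in\mathcal S^*}$, scaled so that $|\varphi|\le1/2$. Then $\sum_sp_{x^*}(s\mid r)\varphi(s)=0$ for every possible $r$.

Since $\mathrm{Mix}_y(x^*)>0$, some $s'\in\mathcal S_y$ has $x^*[s']<1$. Write $x^*$ as a mixture of pure strategies. One of them, $x'$, has weight $\lambda>0$ and $x'[s']=1$. Put $d=\lambda(x'-x^*)$. Then $x^*\pm d\in\mathcal X$ and $d[s']\ne0$.

The key consists of independent uniform signs $\zeta_j$. The agent plays $x^*$ in hand $2j-1$ and $x^*+\zeta_j\varphi(s_{2j-1})d$ in hand $2j$. Before hand $2j$, the opponent's posterior on $s_{2j-1}$ is $p_{x^*}(\cdot\mid r_{2j-1})$. Hence $\hat X_t=x^*$ for every key and every $t$. By Lemma 1, the watermark is exactly lossless.

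Use the evidence
$$\prod_j\Big(1+\zeta_j\,\varphi(s_{2j-1})\frac{d[s_{2j}]}{x^*[s_{2j}]}\Big),$$
set to zero if any signal is outside $\mathcal S^*$. It has mean at most one on every fixed record.

Against $y$, the factors are independent, identically distributed, and lie in $[1/2,3/2]$. Each is the likelihood ratio of $(\zeta_j,S_{2j-1},S_{2j})$ with respect to unwatermarked play, and it differs from one with positive probability. Its expected logarithm is therefore positive. The law of large numbers gives a positive rate.

**If neither holds.** Fix a key of an exactly lossless watermark. Lemma 1, applied to a fully mixed opponent, shows that every $\hat X_t$ is optimal.

For $s\notin\mathcal S^*$, the $s$-coordinate of the right side of (1) is therefore zero for every $r_{1:t-1}$. Its terms are nonnegative and every column of $M$ is nonzero. Hence $\mathbf x[s_{1:t}]=0$ unless all the signals lie in $\mathcal S^*$. Against $y$, only signals in $\mathcal S_y$ occur. We claim that
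$$\mathbf x[s_{1:n}]=\prod_tx^*[s_t]\qquad\text{on }\mathcal S_y^n.\tag{5}$$

Suppose first that $\mathrm{Mix}_y(x^*)=0$. Then $x^*[s]=1$ on $\mathcal S_y$, so $q_y$ sums to one there. The probabilities $\mathbf x[s_{1:n}]\prod_tq_y(s_t)$ sum to one over $\mathcal S_y^n$, and $\mathbf x\le1$. This forces $\mathbf x=1$ on $\mathcal S_y^n$, which is (5).

Otherwise, every vector in $\ker M^*$ vanishes on $\mathcal S_y$. Equivalently, the unit vector of each signal in $\mathcal S_y$ lies in the row space of $M^*$. Fix $t$ and $s\in\mathcal S_y$. Since (i) fails, $\hat X_t[s]=x^*[s]$. By (1), the tensor
$$s_{1:t-1}\mapsto\mathbf x[s_{1:t-1},s]-x^*[s]\,\mathbf x[s_{1:t-1}]$$
is annihilated by $(M^*)^{\otimes(t-1)}$. It is thus orthogonal to all tensor products of vectors in the row space, and so it vanishes on $\mathcal S_y^{t-1}$. Induction on $t$ gives (5).

By (5), the record against $y$ is independent of the key. The power is therefore at most the false-positive rate. ∎

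### A.9 Proof of Theorem 4

Because $R$ is a function of $S$, the law of $S$ determines $H(S\mid R)$. Hence $\mathrm{Sec}_y(x)=H_{x,y}(S\mid R)$. Let $\pi$ be a finitely supported maximizer for $C_y(0)$, with mean $\bar x$. It is supported on optimal strategies. We combine the extraction method of Elias (1972) with interval sampling (Han and Hoshi 1997).

**Construction.** Divide the hands into blocks of length $B=\lfloor\sqrt n\rfloor$. The key consists of independent $X_t\sim\pi$ and one independent uniform offset $\omega_j\in[0,1)$ per block. In any leftover hand, the agent plays $X_t$ with private coins.

In block $j$, the agent derives all its actions from one number $U_j\in[0,1)$. It keeps an interval, initially $[0,1)$. At each decision, it splits the interval in proportion to the action probabilities of $X_t$, and takes the action whose part contains $U_j$. If $U_j$ is uniform, this is realization-equivalent to playing $X_t$ in each hand. The final interval $T_j$ is determined by the $X_t$ and the signals, and has length $\prod_tX_t[s_t]$ over the block.

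After block $j$, consider all signal sequences obtained by permuting hands of that block that have the same pair $(X_t,r_t)$. Let $N_j$ be the size of this orbit. Let $i_j\in\{0,\dots,N_j-1\}$ be the lexicographic rank of the actual sequence in it. The agent can compute both, because it knows each $r_t$. It privately draws $U_{j+1}$ uniformly from the arc
$$A_{j+1}=\omega_{j+1}+[\,i_j/N_j,\ (i_j+1)/N_j)\pmod1.$$
The first number $U_1$ is private and uniform.

**Exactness.** Fix the key and any opponent strategy. We show by induction that $U_j$ is uniform given the opponent's signals before block $j$.

If this holds for $j$, then given those signals the agent is realization-equivalent to playing $X_t$ throughout the block. It therefore earns at least $v$ in expectation in each hand of the block. Given also the opponent's signals in the block, the agent's signals in the block have law $\prod_tp_{X_t}(s_t\mid r_t)$. This law is constant on each orbit. Given the orbit, $i_j$ is thus uniform, and hence so is $U_{j+1}$.

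**False positives.** Use the evidence
$$\mathcal E=\prod_t\frac{X_t[s_t]}{\bar x[s_t]}\ \prod_{j\ge2}\frac{\mathbf 1\{T_j\cap A_j\ne\emptyset\}}{|T_j|+1/N_{j-1}},$$
with $\mathcal E=0$ if some $X_t[s_t]=0$. For a fixed record and fixed $X_{1:n}$, the arc $A_j$ meets $T_j$ with probability at most $|T_j|+1/N_{j-1}$, independently across blocks. Hence $\mathbb E\,\mathcal E\le1$.

**Rate.** For the watermarked agent, $U_j\in T_j\cap A_j$, so every indicator equals one. Averaged over the offsets, each $U_j$ is uniform given $X_{1:n}$ and the entire past. Against $y$, the pairs $(X_t,S_t)$ are therefore independent with law $\pi(x)x[s]q_y(s)$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ their empirical law is within $B^{-1/4}$ of this law, coordinatewise, in every block. Since $N_j$ is a product of multinomial coefficients, Stirling's formula then gives, uniformly in $j$,
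$$\log N_j=B\,\mathbb E\,\mathrm{Sec}_y(X)+o(B).$$
On the same event, $\log(1/|T_j|)=B\,\mathbb E\,\mathrm{Mix}_y(X)+o(B)$. Each block after the first contributes at least $\min\{\log(1/|T_j|),\log N_{j-1}\}-\log2$. Consequently,
$$\log\mathcal E\ge n\Big(I(X;S)+\min\{\mathbb E\,\mathrm{Mix}_y(X),\ \mathbb E\,\mathrm{Sec}_y(X)\}\Big)-o(n)=nC_y(0)-o(n).$$

The construction depends on $y$ only through $\pi$, which is a point mass when the optimal strategy is unique. ∎
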